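# Zero Order Stochastic Weakly Convex Composite Optimization at the Effective Dimension of the Regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic weakly convex composite problems for which only pairs of noisy function values are available. The best known general complexity bound is proportional to the number $n$ of variables. We give a method that replaces $n$ by an effective dimension of the convex term. This quantity is never of larger order than $n$, and it can be logarithmic in $n$ or independent of it. We also prove a nearly matching lower bound for each given regularizer, in an explicit parameter range and after polylogarithmically many free variables are appended.

## 1 Introduction

The problem of interest is
$$\min_{x\in\mathbb R^n}\ \phi(x):=f(x)+r(x), \tag{1}$$
under the following assumptions.

1. $f$ is $\rho$-weakly convex, that is, $f+\frac\rho2\|\cdot\|^2$ is convex.
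2. $f(x)=\mathbb E F(x;\xi)$, where $F(\cdot;\xi)$ is $L(\xi)$-Lipschitz and $\mathbb E L(\xi)^2\le L^2$.
3. A *query* consists of two points $x,x'$. It returns $F(x;\xi)$ and $F(x';\xi)$ for a fresh sample $\xi$.
4. $r$ is proper, closed and convex, and its proximal map is available. We are given $x_0$ with $\phi(x_0)-\inf\phi\le\Delta$.

Stationarity is measured by the Moreau envelope $\phi_{1/\lambda}(x)=\min_y\{\phi(y)+\frac\lambda2\|y-x\|^2\}$. For $0<\epsilon\le L$, an *$\epsilon$-solution* is a random point $x$ with $\mathbb E\|\nabla\phi_{1/(2\rho)}(x)\|^2\le\epsilon^2$.

With stochastic subgradients, $O(\rho\Delta L^2\epsilon^{-4})$ samples suffice [5]. Kungurtsev and Rinaldi [9, Theorem 1] obtained the same order in $\epsilon$ from function values. Their bound concerns the envelope of a smoothed objective, and its constant is polynomial in $n$. Related methods appear in [12, 13]. Inserting the estimator of [14] into the analysis of [5] gives the best general bound we know of,
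$$O(n\,\rho\Delta L^2\epsilon^{-4}). \tag{2}$$
Xia and Yuan [16] show that the product $n\epsilon^{-4}$ is necessary when $r=0$. Recent composite and constrained methods for Goldstein-type stationarity [3, 10] also pay for the ambient dimension. Milder dependence on $n$ is known in special settings, such as convex problems in $\ell_1$ geometry [7, 14] and objectives with sparse gradients [2].

We improve (2) without any further assumption on $f$ or on the noise. Let $W(K)=\mathbb E\sup_{u\in K}\langle Z,u\rangle$, with $Z\sim\mathcal N(0,I)$, denote the Gaussian width. For $v\in\partial r(p)$, put
$$\mathcal C_{\delta,\gamma}(p,v)=\{u:\ \|u-p\|\le\delta,\ \ r(u)-r(p)-\langle v,u-p\rangle\le\gamma\}.$$
This is the part of a small ball on which $r$ is almost affine. For $\Lambda\in(0,\infty]$, the *effective dimension* of $r$ is
$$d(\Lambda)=\sup_{v\in\partial r(p),\ \|v\|\le\Lambda}\frac{W(\mathcal C_{\delta,\gamma}(p,v))^2}{\delta^2},\qquad \delta=\frac\epsilon\rho,\quad\gamma=\frac{\epsilon^2}\rho. \tag{3}$$
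It always satisfies $d(\Lambda)\le n$.

Theorem 1 replaces $n$ in (2) by $1+d(\Lambda)+n\epsilon/\Lambda$, for any $\Lambda\in[6L,\infty]$. Theorem 2 gives a lower bound with the factor $d(L/4)/\log^4(en)$. Two consequences are as follows.

- On the unit $\ell_1$ ball with $\rho=L=\Delta=1$, the complexity is $\min\{n\epsilon^{-4},\epsilon^{-6}\}$ up to logarithmic factors.
- For $r=\lambda\|\cdot\|_1$ and $\epsilon\le L/n$, the factor $n$ becomes $1+L^2/\lambda^2$.

The method uses a proximally guided outer loop [6], regularized dual averaging [17], and Gaussian smoothing of the dual potential [1]. The principle that isotropic gradient noise costs a Gaussian width rather than a dimension is known from private convex optimization [15]. Our contributions are the local quantity (3), its use with two point estimates and arbitrary $r$, and the lower bound.

Section 2 presents the algorithm and preliminary lemmas, and Section 3 proves convergence. Section 4 proves the lower bound. Section 5 works out examples, and Section 6 concludes. The letters $C,c$ denote positive absolute constants that may change from line to line.

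## 2 Two Point Estimate and Smoothed Proximal Scheme

Fix $\Lambda\in[6L,\infty]$ and a number $\bar d\ge1+d(\Lambda)+n\epsilon/\Lambda$. Rescaling variables and values leaves $d$, $L/\epsilon$, $\Lambda/\epsilon$ and $\rho\Delta/\epsilon^2$ unchanged. In Sections 2 and 3 we therefore choose units in which
$$\rho=\tfrac14,\qquad \epsilon=C_0,$$
where $C_0\ge1$ is a large absolute constant. The constants $C$ in these two sections do not depend on $C_0$. In these units $L\ge C_0$ and $\delta,\gamma\ge1$, so $D=16C_0^2\bar d$ satisfies
$$D\ge1,\qquad D\ge n/\Lambda,\qquad W(\mathcal C_{1,1}(p,v))^2\le D\ \text{ whenever }\|v\|\le\Lambda. \tag{4}$$

Let $\mu=1/(L\sqrt n)$. We use the symmetric estimate of [14], with a Gaussian direction $Z$ and a clipped coefficient:
$$a=\frac{F(x+\mu Z;\xi)-F(x-\mu Z;\xi)}{2\mu},\qquad \hat a=\max\{-L^2,\min\{a,L^2\}\},\qquad g=\hat aZ. \tag{5}$$
Given $\xi$, both $a$ and $\hat a$ are odd, $L(\xi)$-Lipschitz functions of $Z$. Gaussian concentration gives
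$$\mathbb P(|a|>tL(\xi)\mid\xi)\le2e^{-t^2/2}. \tag{6}$$

**Lemma 1.** We have $\|\mathbb Eg\|\le L$ and $\mathbb E\|g\|^2\le CnL^2$. For every $u$,
$$f(x)-f(u)\le\langle\mathbb Eg,x-u\rangle+\tfrac3{16}\|x-u\|^2+C.$$

*Proof.* Gaussian integration by parts gives $\mathbb Eg=\mathbb E\nabla_Z\hat a$, which proves the first claim. The second follows from (6) and Cauchy–Schwarz.

The function $f_\mu=\mathbb Ef(\cdot+\mu Z)$ is $\frac14$-weakly convex. It satisfies $|f_\mu-f|\le1$ and $\nabla f_\mu(x)=\mathbb E[aZ]$. Since $|a-\hat a|\le a^2/L^2$, (6) gives $\mathbb E|(a-\hat a)\langle e,Z\rangle|\le C$ for every unit vector $e$. Hence $\|\mathbb Eg-\nabla f_\mu(x)\|\le C$, and
$$f(x)-f(u)\le2+\langle\mathbb Eg,x-u\rangle+C\|x-u\|+\tfrac18\|x-u\|^2.$$
Young's inequality completes the proof. ∎

Next define
$$\omega(u)=r(u)+\tfrac12\|u\|^2,\qquad\Phi=\omega^*,\qquad p(y)=\operatorname{prox}_r(y)=\nabla\Phi(y),\qquad v(y)=y-p(y).$$
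Both $p$ and $v$ are 1-Lipschitz, and $v(y)\in\partial r(p(y))$. Put
$$s=\frac1{8\sqrt D},\qquad e_y(\sigma)=\mathbb E\Phi(y+\sigma Z)-\Phi(y),\qquad D_y=D+\frac n{\Lambda^2}\Big(\|v(y)\|-\frac\Lambda2\Big)_+^2,$$
with $D_y=D$ if $\Lambda=\infty$. The function $e_y$ is convex and nondecreasing on $[0,\infty)$.

We will use the following elementary fact. If $B\ge0$ has a 1-Lipschitz gradient, then $\|\nabla B\|^2\le2B$, and so $\sqrt{2B}$ is 1-Lipschitz.

**Lemma 2.** For all $y$ and all $\sigma\ge s$, we have $e_y(\sigma)\le C\sigma^2(D_y+\sigma^2D^2)$. In particular, $e_y(2s)\le CD_y/D$.

*Proof.* Write $p=p(y)$, $v=v(y)$ and
$$q(u)=r(u)-r(p)-\langle v,u-p\rangle+\tfrac12\|u-p\|^2.$$
Then
$$B(h):=\Phi(y+h)-\Phi(y)-\langle p,h\rangle=\max_u\{\langle h,u-p\rangle-q(u)\},$$
and $e_y(s)=\mathbb EB(sZ)$.

Suppose first that $\|v\|\le\Lambda$. The set $K=\{q\le\frac12\}$ contains $p$ and lies in $\mathcal C_{1,1}(p,v)$. By (4) and Markov's inequality,
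$$\sup_{u\in K}\langle sZ,u-p\rangle\le\tfrac12$$
with probability at least $3/4$. If $\frac12<q(u)<\infty$, convexity gives $p+(u-p)/(2q(u))\in K$. On the above event we therefore have $\langle sZ,u-p\rangle\le q(u)$ for such $u$, and hence $B(sZ)\le\frac12$.

Thus $\sqrt{2B(sZ)}$ has median at most 1. By the Gaussian Poincaré inequality its variance is at most $s^2$. It follows that $e_y(s)\le C$.

For arbitrary $y$, smoothness gives $e_y(s)\le s^2n/2$. The two cases together show that $e_y(s)\le Cs^2D_y$ for all $y$.

Now let $\sigma^2=ks^2$ with $k$ an integer. Adding independent Gaussian increments one at a time, and using that $v$ is 1-Lipschitz, we obtain
$$e_y(\sigma)=\sum_{i=0}^{k-1}\mathbb E\,e_{y+\sqrt i\,sZ}(s)\le C\sigma^2\big(D_y+n^2\sigma^2/\Lambda^2\big).$$
Since $n/\Lambda\le D$, this is the claim. Other values of $\sigma$ follow by monotonicity. ∎

Let $\Phi_s=\mathbb E\Phi(\cdot+sZ)$, and let
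$$\mathcal D_y(h)=\Phi_s(y+h)-\Phi_s(y)-\langle\nabla\Phi_s(y),h\rangle.$$
The next lemma takes the place of the usual second moment bound. It is the step that removes the factor $n$.

**Lemma 3.** For all $x,y$ and $\beta>0$, the estimate (5) satisfies
$$\mathbb E\,\mathcal D_y(-\beta g)\le C(\beta^2L^2D_y+\beta^4L^6D^2).$$

*Proof.* For a number $b\ge0$, we have $\mathbb E\mathcal D_y(bZ)=e_y(\sqrt{s^2+b^2})-e_y(s)$. If $b\le s$, convexity bounds this by $\frac{b^2}{2s^2}e_y(2s)$. If $b\ge s$, it is at most $e_y(\sqrt2b)$.

Moreover, $\sqrt{2\mathcal D_y(bZ)}$ is $b$-Lipschitz in $Z$. Gaussian concentration and Lemma 2 therefore give
$$\big(\mathbb E\mathcal D_y(bZ)^2\big)^{1/2}\le C\big(\mathbb E\mathcal D_y(bZ)+b^2\big)\le Cb^2(D_y+b^2D^2). \tag{7}$$

Condition on $\xi$ and let $l=\min\{L(\xi),L^2\}$. The function $\mathcal D_y$ is convex, nonnegative and zero at the origin, so
$$\mathcal D_y(-\beta\hat aZ)\le\sum_{k\ge1}\mathbf 1\{|\hat a|>(k-1)l\}\,\big[\mathcal D_y(k\beta lZ)+\mathcal D_y(-k\beta lZ)\big].$$
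By (6) and clipping, the $k$th event has probability at most $2e^{-(k-1)^2/2}$. Cauchy–Schwarz and (7) bound the conditional expectation by $C(\beta^2l^2D_y+\beta^4l^4D^2)$. Finally, $\mathbb El^2\le L^2$ and $\mathbb El^4\le L^6$. ∎

**Algorithm 1 (Smoothed proximal derivative free method).**

**Input:** $z_0=x_0$, $\ K_0=\lceil\Delta\rceil$, $\ T=\lceil DL^2\rceil$, $\ m=\lceil L^2\rceil$, $\ a_t=t^3$, $\ A_t=\sum_{i\le t}a_i$.

**For** $k=0,\dots,K_0-1$:

- **For** $t=1,\dots,T$:
  - **Step 1)** Set $y_t=z_k-A_t^{-1}\sum_{i<t}a_ig_i$.
  - **Step 2)** Set $x_t=\frac1m\sum_{j=1}^m\operatorname{prox}_r(y_t+sZ_j)$, with fresh standard Gaussian vectors $Z_j$.
  - **Step 3)** Use one query to build the estimate $g_t$ of (5) at $x_t$.
- Set $z_{k+1}=A_T^{-1}\sum_{t\le T}a_tx_t$.

**Return** $z_{k^*}$, with $k^*$ uniform on $\{0,\dots,K_0-1\}$.

Step 2 uses only the proximal map of $r$ and makes no query.

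## 3 Convergence of the Algorithm

We first show that the inner loop performs an approximate proximal step on $\phi$.

**Lemma 4.** Condition on $z_k$, and let $u=\operatorname{prox}_\phi(z_k)$. If $C_0$ is large enough, then
$$\mathbb E\,\phi(z_{k+1})\le\phi_1(z_k)+\tfrac18\|u-z_k\|^2+C.$$

*Proof.* Translate so that $z_k=0$. The gap
$$\mathcal G(x)=f(x)+\omega(x)-f(u)-\omega(u)$$
is convex and satisfies $\mathcal G(x)\ge\frac38\|x-u\|^2$. Let $\mathbb E_t$ denote expectation given the history before Step 2 of iteration $t$. Put $\bar x_t=\mathbb E_tx_t=\nabla\Phi_s(y_t)$ and $\beta_t=a_t/A_t\le4/t$. Define
$$\Pi_0=0,\qquad \Pi_t=A_t\Phi_s\Big(-A_t^{-1}\sum_{i\le t}a_ig_i\Big).$$

By the definition of $\mathcal D$ and by convexity, respectively,
$$\Pi_t=A_t\Phi_s(y_t)-a_t\langle\bar x_t,g_t\rangle+A_t\mathcal D_{y_t}(-\beta_tg_t),$$
$$\Pi_{t-1}\ge A_{t-1}\Phi_s(y_t)+a_t\langle\bar x_t,y_t\rangle.$$
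For $t=1$, both sides of the second relation vanish.

With $P=p(y_t+sZ)$, Fenchel's identity gives
$$\Phi_s(y_t)-\langle\bar x_t,y_t\rangle=\mathbb E_t[\langle sZ,P\rangle-\omega(P)]\le e_{y_t}(2s)-\mathbb E_t\omega(x_t).$$
Here we used $\langle sZ,P\rangle\le\Phi(y_t+2sZ)-\Phi(y_t+sZ)$ and Jensen's inequality.

Since $\Phi_s\ge\Phi$, we also have $\Pi_T\ge-\sum_ta_t\langle g_t,u\rangle-A_T\omega(u)$. Summing the increments of $\Pi_t$ yields
$$\sum_ta_t\,\mathbb E\big[\langle g_t,\bar x_t-u\rangle+\omega(x_t)-\omega(u)\big]\le\sum_t\mathbb E\big[a_te_{y_t}(2s)+A_t\mathcal D_{y_t}(-\beta_tg_t)\big]. \tag{8}$$

We next replace $\bar x_t$ by $x_t$. Applying $\|\nabla B\|^2\le2B$ to the function $B$ of Lemma 2 gives $\mathbb E_t\|x_t-\bar x_t\|^2\le2e_{y_t}(s)/m$. The conditional mean of $g_t$ given $x_t$ and the past has norm at most $L$. Therefore
$$\mathbb E_t\langle g_t,x_t-\bar x_t\rangle\le1+e_{y_t}(2s).$$
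Now apply Lemma 1, whose quadratic term is at most $\frac12\mathcal G(x_t)$, and use Lemmas 2 and 3 in (8). We get
$$\sum_ta_t\,\mathbb E\mathcal G(x_t)\le C\sum_t\Big[t^3\Big(1+\frac{DL^2}t\Big)\frac{\mathbb ED_{y_t}}D+L^6D^2\Big]. \tag{9}$$

It remains to bound $\mathbb ED_{y_t}$. Optimality of $u$ gives $u=p(y^*)$ for some $y^*\in-\partial f(u)$. Hence $\|y^*\|\le L$ and $\|v(y^*)\|\le L+\|u\|$.

By Lemma 1, $y_t$ is the sum of a vector of norm at most $L$ and a weighted sum $M_t$ of martingale differences with $\mathbb E\|M_t\|^2\le CnL^2/t$. Thus $\|v(y_t)\|\le3L+\|u\|+\|M_t\|$. Since $\Lambda\ge6L$ and $n/\Lambda\le D$,
$$\frac{\mathbb ED_{y_t}}D\le1+\frac{2\|u\|^2}\Lambda+\frac{CDL^2}t.$$

Insert this in (9), divide by $A_T\ge T^4/4$, and use $T\ge DL^2$. By convexity,
$$\mathbb E\mathcal G(z_{k+1})\le C(1+\|u\|^2/\Lambda).$$
The claim follows because $\Lambda\ge C_0$. ∎

We can now state the main result, in the original units.

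**Theorem 1.** Under assumptions 1–4, let $0<\epsilon\le L$, $\Lambda\in[6L,\infty]$ and $\bar d\ge1+d(\Lambda)+n\epsilon/\Lambda$. Algorithm 1 returns an $\epsilon$-solution after at most
$$C\,\bar d\,\Big(1+\frac{\rho\Delta}{\epsilon^2}\Big)\frac{L^2}{\epsilon^2}$$
queries. It evaluates the proximal map of $r$ at most $CL^2/\epsilon^2$ times per query.

*Proof.* Work in the normalized units, and let $G(z)=\phi(z)-\phi_1(z)$. Strong convexity gives $G(z_k)\ge\frac38\|\operatorname{prox}_\phi(z_k)-z_k\|^2$. By Lemma 4,
$$\mathbb E\phi(z_{k+1})\le\mathbb E\phi(z_k)-\tfrac23\mathbb EG(z_k)+C.$$
Summing over $k$ and using $K_0\ge\Delta$ gives $\mathbb EG(z_{k^*})\le C$.

To relate $G$ to the envelope, let $\hat z$ minimize the $\frac14$-strongly convex function $h=\phi+\frac14\|\cdot-z\|^2$, and let $R=\|\hat z-z\|$. Then $h(z)-h(\hat z)\ge R^2/8$. Testing the definition of $\phi_1(z)$ at $z+\frac14(\hat z-z)$ gives
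$$G(z)\ge\frac{R^2}{32}-\frac{R^2}{64}=\frac1{16}\|\nabla\phi_{1/(2\rho)}(z)\|^2.$$
Hence $\mathbb E\|\nabla\phi_{1/(2\rho)}(z_{k^*})\|^2\le C\le C_0^2=\epsilon^2$ for large $C_0$. The number of queries is $K_0T$, which has the stated order. ∎

The choice $\Lambda=\infty$, $\bar d=n+1$ is always allowed and recovers (2).

## 4 A Lower Bound for Each Regularizer

Fix any proper closed convex $r$, and put $d=d(L/4)$ and $\mathcal L=\log(enL/\epsilon)$. For a sufficiently large absolute constant $C_*$, assume
$$d\ge C_*\mathcal L^6,\qquad\rho\Delta\ge C_*\epsilon^2,\qquad L\ge C_*\Big(\sqrt{\rho\Delta}+\epsilon\sqrt{n/d}\,\log^2(en)\Big). \tag{10}$$

A lower bound proportional to $\Delta$ needs room for a long descent path, and $\operatorname{dom}r$ may be too small to contain one. We therefore append $n_0=O(\mathcal L^2)$ unregularized variables $t$ and use the regularizer $r^+(x,t)=r(x)$. Its effective dimension is at most $2d(\Lambda)+2n_0$.

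The construction forces an algorithm to solve order $\rho\Delta/\epsilon^2$ independent estimation problems in $x$, while $t$ records which ones have been solved. Hiding progress in random directions follows [4], and linear Gaussian noise is used as in [7].

We now choose units in which $\rho=C_1$ and $\epsilon=1/C_1$. The large absolute constant $C_1$ is fixed after the constants of the construction and before $C_*$. In these units $\delta,\gamma\le1$. Hence there is $v\in\partial r(p)$ with $\|v\|\le L/4$ such that $K=\mathcal C_{1,1}(p,v)$ satisfies $W(K)^2\ge cd$.

We need two results from convex geometry. Write $\operatorname{vrad}$ for the radius of the Euclidean ball of equal volume.

- **Milman–Pisier inequality** (see [11]). For a symmetric convex body $K'\subset\mathbb R^n$,
$$W(K')\le C\log(en)\sum_{m\le n}m^{-1/2}\sup_{\dim E=m}\operatorname{vrad}(P_EK').$$
- **Slicing theorem** [8]. A log-concave density on $\mathbb R^k$ with identity covariance is bounded by $C^k$.

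**Lemma 5.** There are $k\le n$, $\tau\le2$, $\bar x\in K$ and a linear map $A:\mathbb R^n\to\mathbb R^k$ such that
$$\|A\|\le1/\tau,\qquad k\tau^2\ge cW(K)^2/\log^4(en),$$
and the following holds for an absolute constant $c_0\in(0,1)$. If $\theta$ is uniform on $\{\pm k^{-1/2}\}^k$, then with probability at least $1-Ce^{-ck}$ there is $z\in A(K-\bar x)$ with $\|z\|\le1$ and $\langle\theta,z\rangle\ge c_0$.

*Proof.* Work in the affine hull of $K$. Apply the Milman–Pisier inequality to $K-K$, together with the Rogers–Shephard inequality $\operatorname{vrad}(P_E(K-K))\le4\operatorname{vrad}(P_EK)$. This gives a subspace $E$ of some dimension $m$ such that $\varrho=\operatorname{vrad}(P_EK)$ satisfies $m\varrho^2\ge cW(K)^2/\log^4(en)$.

Let $X$ be uniform on $P_EK$, with covariance eigenvalues $\lambda_1\ge\dots\ge\lambda_m$. Since Gaussians maximize entropy, $(\prod_i\lambda_i)^{1/m}\ge c\varrho^2/m$. As $m!\ge(m/e)^m$, some $k$ satisfies $k^2\lambda_k\ge cm\varrho^2$.

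Let $A$ project onto the first $k$ eigenvectors and divide the $i$th coordinate by $2\sqrt{k\lambda_i}$. Put $\tau=2\sqrt{k\lambda_k}$, which is at most 2 because $\sum_i\lambda_i\le1$. Choose $\bar x\in K$ with $P_E\bar x=\mathbb EX$.

The vector $A(X-\bar x)$ is centered and log-concave, with covariance $I/(4k)$. It lies in $Y=A(K-\bar x)\cap B(0,1)$ with probability at least $3/4$. By the slicing theorem its density is at most $(C\sqrt k)^k$. Hence $\operatorname{vrad}(Y)\ge2c_0$ for an absolute constant $c_0$.

By Urysohn's inequality and concentration on the sphere, the support function of $Y$ is at least $c_0$ outside a set of spherical measure $Ce^{-ck}$. Averaging over rotations of $\mathbb R^k$ gives a rotation for which the same holds on the hypercube. We absorb this rotation in $A$. ∎

**The auxiliary variables.** Let $\Gamma_{a,b}$ be a smooth function that equals 0 on $(-\infty,a]$ and 1 on $[b,\infty)$, and has positive derivative in between. Put
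$$\pi(y)=(1-\Gamma_{1,2}(\|y\|))\,y,\qquad \ell(s)=(s+20)/40.$$

Let $J$ be the largest integer with $C_22^J\le\Delta$, and let $q=\lceil C_2\mathcal L\rceil$, where $C_2$ is a large absolute constant. The variable $t$ has blocks $t_{j,i}\in\mathbb R^q$ for $0\le j\le J$ and $i\in\{0,1\}$. Thus $n_0=2(J+1)q\le C\mathcal L^2$, and (10) ensures $k\ge n_0$. Define
$$\tilde t_{j,i}=2^{j/2}\pi(2^{-j/2}t_{j,i}),\qquad\mathcal T=\{t:\|t_{j,i}\|\le2^{j/2}\text{ for all }j,i\}.$$

Take a complete binary tree whose leaves have height 0 and whose root $o$ has height $J$. The children of a node $\alpha$ are $\alpha0$ and $\alpha1$. Each node has a key $\kappa_\alpha\in\{\pm q^{-1/2}\}^q$. If $\alpha$ has height $j$ and last bit $i$ (with $i=0$ for the root), its *score* is
$$s_\alpha=10\cdot2^{-j/2}\langle\kappa_\alpha,\tilde t_{j,i}\rangle\in[-20,20].$$

Let $b_0=0$ and $b_j=2b_{j-1}+3\cdot2^{j/2}$, so that $b_j\le8\cdot2^j$. Set $S_\alpha=0$ at leaves, and define recursively
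$$H_\alpha=2^{j/2}\Gamma_{1,8}(s_\alpha)+b_j\Gamma_{3,4}(s_\alpha)+(1-\Gamma_{3,4}(s_\alpha))S_\alpha,$$
$$S_\alpha=H_{\alpha0}+\Gamma_{5,6}(s_{\alpha0})\big[H_{\alpha1}+2^{j/2}\Gamma_{5,6}(s_{\alpha1})\,\ell(s_\alpha)\big].$$

For a leaf $\alpha$, let
$$\chi_\alpha=\prod_\beta(1-\Gamma_{3,4}(s_\beta))\prod_{\beta'}\Gamma_{5,6}(s_{\beta'}).$$
Here $\beta$ runs over the path from $o$ to $\alpha$, including both ends, and $\beta'$ runs over the left siblings of nodes on that path.

**Lemma 6.** The function $H_o$ is nondecreasing in every score. As a function of $t$, it satisfies
$$0\le H_o\le9\cdot2^J,\qquad\|\nabla H_o\|\le C2^{J/2},\qquad\|\nabla^2H_o\|\le C.$$
Near any point at most one $\chi_\alpha$ is nonzero, and $\|\nabla\chi_\alpha\|,\|\nabla^2\chi_\alpha\|\le C$.

*Proof.* Induction gives $0\le S_\alpha\le b_j$. This yields the range and the monotonicity.

Fix $t$ and descend from the root, going left when $s_{\alpha0}<4.5$ and right otherwise. Near $t$, the function $H_o$ depends only on the scores of this path and of its siblings. It has the form $\sum_jU_j\prod_{i>j}V_i$, where $U_j$ and $V_j$ depend only on scores of heights $j$ and $j-1$. We have $0\le V_j\le1$. The derivatives of order at most two of $U_j$ and $V_j$, taken in the scores, are bounded by $C2^j$ and $C$ respectively.

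Consequently, a first derivative of $H_o$ in a score of height $j$ is $O(2^j)$. A second derivative in scores of heights $j,j'$ is $O(2^{\min(j,j')})$. A score of height $j$ has gradient $O(2^{-j/2})$ and Hessian $O(2^{-j})$. So the Hessian block of $H_o$ for heights $j,j'$ has norm $O(2^{-|j-j'|/2})$. Summing geometric series proves the bounds on $H_o$.

The function $\chi_\alpha$ involves at most two scores per height, so its bounds follow by summing geometric series as well. Finally, consider two distinct leaves, and let $\beta$ be the left child of their last common ancestor. One of the two functions $\chi$ vanishes unless $s_\beta<4$, and the other vanishes unless $s_\beta>5$. ∎

**The objective.** Give each leaf a target $\theta_\alpha\in\{\pm k^{-1/2}\}^k$. Put $\eta=c_0^2/12$ and
$$z=A(x-\bar x),\qquad\tilde z=R\,\pi(z/R),\qquad\sigma_\alpha=\langle\theta_\alpha,\tilde z\rangle.$$
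Let $Q$ be the Huber function that equals $\frac12\|z\|^2$ for $\|z\|\le3R$. Define
$$G(\sigma,s)=\sigma+\nu\,\Gamma_{\eta,2\eta}(\sigma)\,\ell(s),\qquad U(z,t)=Q(z)-\sum_{\text{leaves}}\chi_\alpha(t)\,G(\sigma_\alpha,s_\alpha),$$
$$f(x,t)=M_1U(z,t)-M_2H_o(t)+M_32^{J/2}\operatorname{dist}(t,\mathcal T)+\|x-p\|-\langle v,x-p\rangle.$$
The absolute constants are chosen in this order: $R$ large, $\nu\le\eta$ small, $M_1=12/c_0^2$, $M_2$ large, and $M_3$ large.

**Lemma 7.** The function $f$ is $\rho$-weakly convex and $L/2$-Lipschitz, and $\phi=f+r^+$ satisfies $\phi(\bar x,0)-\inf\phi\le\Delta$. If every target has the property in Lemma 5, then
$$\|\nabla\phi_{1/(2\rho)}(x,t)\|\le2\epsilon\quad\text{implies}\quad s_o(t)>1.$$

*Proof.* For $\|z\|>2R$ we have $U=Q$, which is convex. For $\|z\|<3R$,
$$\nabla^2_{zz}U\succeq(1-C/R-C\nu)I\succeq\tfrac12I,$$
and the other Hessian blocks are bounded by Lemma 6. By a Schur complement, $U+C\|t\|^2$ is jointly convex. Thus $f$ is convex in $x$, and it is $C_1$-weakly convex for large $C_1$.

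The Lipschitz constant of $f$ is at most $L/4+C/\tau+C2^{J/2}$. This is at most $L/2$ by (10) and Lemma 5.

Let $\bar r(x)=r(x)-r(p)-\langle v,x-p\rangle\ge0$, so that $\bar r+\|\cdot-p\|\le2$ on $K$. Since $U(0,t)=0$ and $U\ge-C$, the initial gap is at most $C2^J\le\Delta$.

We claim that at every point of $\operatorname{dom}\phi$ with $s_o<7$, some unit direction decreases $\phi$ at rate at least $c$, where $c$ does not depend on $C_1$. If $t\notin\mathcal T$, move toward $\mathcal T$; the distance term then dominates.

Suppose $t\in\mathcal T$, and start at the root. As long as the current node has score below 2 and has a child with score below 7, move to the leftmost such child. Let $\alpha$, of height $j$, be the node where this stops. Then $s_\alpha<7$, all proper ancestors of $\alpha$ have scores below 2, and all left siblings along the path have scores at least 7. In particular, $H_\alpha$ enters $H_o$ with coefficient 1.

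Consider moving the block of $\alpha$ toward $2^{j/2}\kappa_\alpha$. This move stays in $\mathcal T$ and raises $s_\alpha$ at rate at least $2^{-j/2}$. Every other node that uses the same block lies strictly below a sibling of the path. Its score therefore has no local effect on $f$. There are three cases.

(a) *Either $s_\alpha\ge2$, or $\alpha$ is internal and both children have scores at least 7.* Then $\partial H_o/\partial s_\alpha\ge c2^{j/2}$. Since $\|\nabla_tU\|\le C$, the move decreases $\phi$ at rate at least 1 when $M_2$ is large.

(b) *$\alpha$ is a leaf, $s_\alpha<2$, and $\sigma_\alpha\ge2\eta$.* Locally $\chi_\alpha=1$. The move does not decrease $H_o$, and it decreases $U$ at rate at least $\nu/40$.

(c) *$\alpha$ is a leaf, $s_\alpha<2$, and $\sigma_\alpha<2\eta$.* Again $\chi_\alpha=1$, and $U\ge-3\eta=-c_0^2/4$. Scaling the point from Lemma 5 by $c_0$ gives $x'\in K$ at which $U\le-c_0^2/2$. Hence
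$$\phi(x,t)-\phi(x',t)\ge3+\|x-p\|-2\ge\|x-x'\|.$$
By convexity in $x$, moving toward $x'$ decreases $\phi$ at rate at least 1.

This proves the claim. If the envelope gradient has norm at most $2\epsilon$, then the proximal point has a subgradient of norm at most $2/C_1<c$. So its root score is at least 7. That point is within distance $C_1^{-2}$ of $(x,t)$, which gives $s_o(t)>1$. ∎

**Theorem 2.** Let $r$ be any proper closed convex function for which (10) holds. There are $n_0\le C\mathcal L^2$ and a starting point with the following property. Any adaptive randomized algorithm that returns an $\epsilon$-solution for all instances of (1) with regularizer $r^+$ and parameters $\rho,L,\Delta$ needs at least
$$c\,\frac{d(L/4)}{\log^4(en)}\cdot\frac{\rho\Delta L^2}{\epsilon^4}$$
queries in the worst case.

*Proof.* Choose all keys and targets independently and uniformly. Let $\Psi=(\tilde z,\tilde t)$ and $\varsigma=cL\tau/\sqrt k$. Define
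$$F(x,t;\xi)=f(x,t)+\xi_0+\langle\xi_1,\Psi(x,t)\rangle,$$
with independent $\xi_0\sim\mathcal N(0,2^J\varsigma^2)$ and $\xi_1\sim\mathcal N(0,\varsigma^2I)$. The map $\Psi$ is $C/\tau$-Lipschitz and has at most $2k$ coordinates. So assumption 2 holds when the constant in $\varsigma$ is small.

Let $N_0=\lfloor c'k\tau^2L^2\rfloor$ with $c'$ small. Consider an algorithm that makes $N\le2^JN_0/4$ queries. Its queries and its output form a list of $2N+1$ points. Call a node *opened* if its score exceeds 1 at a listed point. Call a leaf *solved* if $\sigma_\alpha>\eta$ at a listed point.

*Step 1: opening the root requires solving every leaf.* Where $s_\alpha\le1$, the function $f$ depends on $\kappa_\alpha$ only through $\ell(s_\alpha)$. The coefficient of this term vanishes unless $\alpha$ is a solved leaf or both children of $\alpha$ are opened.

Suppose $\alpha$ is opened although this prerequisite never holds. Up to the first point that opens $\alpha$, the list agrees with that of a run in which $s_\alpha$ is replaced by 0. That run is independent of $\kappa_\alpha$. By Hoeffding's inequality, the event has probability at most $(2N+1)e^{-q/800}$.

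Since $J+\log(2N+1)\le C\mathcal L$, a union bound gives the following with probability at least $7/8$. All targets have the property in Lemma 5, and the root is opened only if all leaves are solved.

*Step 2: each leaf is expensive.* Charge a query to the leaf $\alpha$ if $\chi_\alpha\ne0$ at one of its two points. Let $N_\alpha$ be the number of such queries. Uncharged queries do not involve $\theta_\alpha$. We show that
$$\mathbb P(\alpha\text{ is solved and }N_\alpha\le N_0)\le\tfrac1{16}. \tag{11}$$

Condition on the keys, the other targets and the algorithm's random seed. Modify the oracle so that it replaces $\sigma_\alpha$ by 0 after $N_0$ charged queries. This does not change the run when $N_\alpha\le N_0$.

Write $\theta=\theta_\alpha$, and let $\theta^{(i)}$ be $\theta$ with its $i$th sign flipped. The corresponding difference of objectives is a function of $\Psi$:
$$h_i(\Psi)=-2M_1\theta_i\tilde z_i\,\chi_\alpha\int_0^1\partial_\sigma G(\sigma_\alpha-2\lambda\theta_i\tilde z_i,s_\alpha)\,d\lambda.$$
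The factor multiplying $\theta_i\tilde z_i$ is bounded and Lipschitz in $\Psi$, with absolute constants. Since $\|\tilde z\|\le2R$,
$$\sum_ih_i(\Psi)^2\le\frac Ck,\qquad\sum_i|h_i(\Psi)-h_i(\Psi')|^2\le\frac Ck\|\Psi-\Psi'\|^2.$$

Also $\|\Psi\|^2\le C2^J$. So at the two points of a query, $h_i$ agrees with an affine function $e_{i0}+\langle e_i,\Psi\rangle$, where
$$\sum_i\|e_i\|^2\le C/k,\qquad\sum_ie_{i0}^2\le C2^J/k.$$
Flipping the $i$th sign is thus equivalent to a shift of the Gaussian noise. The Kullback–Leibler divergences of the response, summed over $i$, are at most $C/(k\varsigma^2)\le C/(L\tau)^2$.

Let $\mathcal Y$ be the transcript of the modified run, with conditional law $P_\theta$. Independence of the signs and the chain rule give
$$I(\theta;\mathcal Y)\le\sum_iI(\theta_i;\mathcal Y\mid\theta_{-i})\le\sum_i\mathbb E\,\mathrm{KL}(P_\theta\,\|\,P_{\theta^{(i)}})\le\frac{CN_0}{L^2\tau^2}\le Cc'k.$$
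If $\theta$ were independent of $\mathcal Y$, the leaf would be solved with probability at most $(2N+1)e^{-\eta^2k/(8R^2)}\le e^{-ck}$. By data processing, the actual probability is at most $(Cc'k+\log2)/(ck)$. This proves (11) for small $c'$.

*Step 3: counting.* By Lemma 6, each query is charged to at most two leaves. So at least half of the leaves have $N_\alpha\le N_0$. By (11) and Markov's inequality, all leaves are solved with probability at most $1/8$.

Combining this with Step 1 and Lemma 7, the output has envelope gradient larger than $2\epsilon$ with probability at least $3/4$. For some instance it is therefore not an $\epsilon$-solution. Finally, Lemma 5 shows that $2^JN_0/4$ is at least the stated bound. ∎

## 5 Examples

We assume $\rho\Delta\ge\epsilon^2$ throughout this section.

**Constraints.** Let $r$ be the indicator of a closed convex set $X$. The largest sets in (3) occur at $v=0$, so $d$ does not depend on $\Lambda$:
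$$d=\delta^{-2}\sup_{p\in X}W(X\cap B(p,\delta))^2\le\min\{n,\ \rho^2W(X)^2/\epsilon^2\}.$$
We may take $\Lambda=\infty$. Under (10), Theorems 1 and 2 then agree for $r^+$ up to a factor $C\log^4(en)$.

**The unit $\ell_1$ ball.** Here $W(X)^2\le2\log(2n)$. Let $\rho=L=\Delta=1$, let $\epsilon$ be small, and let $n\ge C\log^6(1/\epsilon)$. Then the optimal number $N^*$ of queries satisfies
$$c\,\frac{\min\{n,\epsilon^{-2}\}}{\epsilon^4\log^6(1/\epsilon)}\ \le\ N^*\ \le\ C\,\frac{\min\{n,\epsilon^{-2}\log(2n)\}}{\epsilon^4}.$$

The upper bound is Theorem 1. The lower bound needs no appended variables. Apply Theorem 2 to a Euclidean ball $X'$ of radius $\epsilon$ in dimension $\lfloor\min\{n/2,\epsilon^{-2}/4\}\rfloor$, with $L=1/3$ and $\Delta=c/\log^2(1/\epsilon)$. For this choice the set $X_0=X'\times\mathcal T\times\{0\}$ lies in the $\ell_1$ ball.

Add $\frac23\operatorname{dist}(\cdot,X_0)$ to the objective. Points outside $X_0$ then have a feasible descent direction of rate at least $1/3$. At points of $X_0$, the directions used in Lemma 7 stay in $X_0$. The rest of the proof is unchanged.

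**The $\ell_1$ penalty.** Let $r=\lambda\|\cdot\|_1$ and $\|v\|\le\Lambda$. The set $I=\{i:|v_i|>\lambda/2\}$ has at most $4\Lambda^2/\lambda^2$ elements. Every $u\in\mathcal C_{\delta,\gamma}(p,v)$ satisfies $\|u_{I^c}\|_1\le2\gamma/\lambda$. Hence
$$d(\Lambda)\le\frac{8\Lambda^2+16\epsilon^2\log(2n)}{\lambda^2}.$$
For $\epsilon\le L/n$, Theorem 1 with $\Lambda=6L$ gives
$$O\big((1+L^2/\lambda^2)\,\rho\Delta L^2\epsilon^{-4}\big)$$
queries, with no logarithmic factor.

**Quadratic penalties.** Let $r(x)=\frac12x^THx$ with $H\succeq0$. The set $\mathcal C_{\delta,\gamma}(p,v)-p$ lies in the ellipsoid $\{h:h^T(\rho I+H)h\le3\gamma\}$. So
$$d(\infty)\le3\rho\operatorname{tr}(\rho I+H)^{-1},$$
which is, up to a constant, the number of degrees of freedom of the corresponding ridge estimator.

## 6 Conclusion

The factor $n$ in the two point complexity of problem (1) can be replaced by a local Gaussian width of the regularizer. The method needs only function values and the proximal map of $r$, and its guarantee concerns the envelope of the original objective. There is no gain when $r=0$, where none is possible [16].

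The match with the lower bound is not exact. Theorem 2 loses a factor $\log^4(en)$, requires (10), and in general uses a few free variables. For penalties, the two bounds evaluate $d$ at $6L$ and at $L/4$, and the upper bound contains an extra term of order $n\epsilon^{-3}$. We have not shown that these gaps can be removed.
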